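\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Question}{Question}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\e}{{\bf e}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nega}{neg}
\DeclareMathOperator{\SOL}{SOL}

\begin{document}
\title{Q-Tensors beyond the R$_0$ Condition and an Euler Characteristic Criterion for Nonnegative Tensors}
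\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Song and Qi proved that every R-tensor is a Q-tensor, and this was later extended to R$_0$-tensors of nonzero degree. We extend both results to a larger class, the one-sided facial R$_0$-tensors, for which the homogeneous complementarity problem may be solved by entire faces of the orthant. Each face carries an integer index. The tensor complementarity problem $(\q,\A)$ is solvable whenever the alternating sum of these indices, taken over the faces spanned by the negative coordinates of $\q$, is nonzero. When the homogeneous solution set is a union of faces, no better criterion for Q-tensors can be given in terms of the indices. We obtain, for example, semi-positive Q-tensors all of whose proper principal sub-tensors vanish. For nonnegative tensors with a symmetric zero pattern, the vanishing principal sub-tensors form a simplicial complex. We prove that this complex forces solvability at $\q$ if and only if its restriction to the negative coordinates of $\q$ has Euler characteristic different from one. Nash's theorem on finite games is a special case.

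\medskip
\noindent{\bf Key words:} Q-tensor, R-tensor, facial R$_0$-tensor, nonnegative tensor, Euler characteristic, tensor complementarity problem.

\medskip
\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 47H11.
\end{abstract}

\section{Introduction}

Vectors are written in bold and tensors in calligraphic letters. We put $I_n=\{1,\dots,n\}$, and $T_{m,n}$ is the space of real tensors of order $m\ge2$ and dimension $n$. The all-ones vector of any size is $\e$, and $\|\cdot\|$ is the maximum norm. Inequalities, minima and positive parts $\x^+$ of vectors are taken componentwise. We write
$$\supp\x=\{i:x_i\neq0\},\qquad \nega\q=\{i:q_i<0\},\qquad C_\beta=\{\x\ge\0:\supp\x=\beta\}.$$
Thus the sets $C_\beta$, $\beta\subseteq I_n$, are the relatively open faces of $\R^n_+$. For $\gamma\subseteq I_n$ we regard $\R^\gamma$ as a coordinate subspace of $\R^n$.

A square matrix is a Q-matrix if its linear complementarity problem is solvable for every right-hand side. Karamardian \cite{K72} proved this property for regular matrices, and Pang \cite{P79} studied it for semi-monotone matrices. By a theorem of Murty \cite{M72}, the nonnegative Q-matrices are the nonnegative matrices with positive diagonal. Degree theory unifies many such results; see \cite[Chapter 6]{CPS}, \cite{G93} and, for recent work, \cite{PGS}.

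For $\A=(a_{i_1\cdots i_m})\in T_{m,n}$ let $F(\x)=\A\x^{m-1}$, that is,
$$F_i(\x)=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The tensor complementarity problem asks for a vector $\x$ with
$$\x\ge\0,\qquad F(\x)+\q\ge\0,\qquad \x^\top(F(\x)+\q)=0.\leqno{{\rm TCP}(\q,\A)}$$
Its solution set is denoted by $\SOL(\q)$. The tensor is a Q-tensor if $\SOL(\q)\ne\emptyset$ for all $\q$, an R$_0$-tensor if $\SOL(\0)=\{\0\}$, and an R-tensor if $\SOL(\0)=\SOL(\e)=\{\0\}$. The main result of Song and Qi \cite{SQ} is that R-tensors, and in particular semi-positive R$_0$-tensors, are Q-tensors. From it they derived Murty's theorem for nonnegative tensors.

Wang, Huang and Bai \cite{WHB} proved the Q-property for exceptionally regular tensors. These and the R-tensors are R$_0$-tensors of degree one. Gowda, Luo, Qi and Xiu \cite{GLQX} showed that every R$_0$-tensor of nonzero degree is a Q-tensor. Gowda \cite{G17} allowed terms of lower order, and Gowda and Sossa \cite{GS} treated weakly homogeneous variational inequalities. These criteria rest on the R$_0$ condition. Without it, a copositive tensor is known to give a solvable problem when $\q^\top\z>0$ for all nonzero $\z\in\SOL(\0)$ \cite[Corollary 7.3]{G17}, but this covers all $\q$ only in the R$_0$ case. Yet Huang, Suo and Wang \cite{HSW} found, by direct computation, semi-positive Q-tensors that are not R$_0$-tensors. They also gave a criterion for tensors with two equal rows, which Sharma and Palpandi \cite{SP} used to produce further Q-tensors outside R$_0$. Moreover, the nonnegative tensors of hypergraphs and of finite games have zero diagonal, so they are never R$_0$-tensors.

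Two questions arise. Is there a form of the theorem of Song and Qi that allows TCP$(\0,\A)$ to have nonzero solutions? When a nonnegative tensor has zeros on its diagonal, for which $\q$ must a solution still exist?

In Section 2 we define facial R$_0$-tensors and their one-sided subclass, which contains all R$_0$-tensors, and we attach an integer $\nu(\beta)$ to each face $C_\beta$.

In Section 3 we prove the main result, Theorem \ref{th:main}: for a one-sided facial R$_0$-tensor, TCP$(\q,\A)$ is solvable whenever
$$\sum_{\beta\subseteq\nega\q}(-1)^{|\beta|}\nu(\beta)\ne0 .$$
For an R$_0$-tensor the sum reduces to the degree, so the criteria for Q-tensors in \cite{SQ,WHB,GLQX} are special cases. Corollary \ref{co:explicit} is a version whose hypotheses do not involve degrees. It applies to Examples 3.1 and 3.2 of \cite{HSW}, and to tensors for which $\SOL(\0)$ is the whole boundary of the orthant. Theorem \ref{th:sharp} shows that the criterion is sharp. Theorem \ref{th:nonneg} answers the second question by a necessary and sufficient condition for symmetric zero patterns; the entries themselves need not be symmetric. We do not treat terms of lower order, and the equal-rows criterion of \cite{HSW} is independent of our results.

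The use of the degree of the minimum map follows \cite{G93,GLQX,G17}. Our indices are in the spirit of Dancer's fixed point indices on the boundary of a cone \cite{D83}. A relation between index and Euler characteristic is known for stable components of Nash equilibria \cite{DR}.

\section{Preliminaries}

We write $\deg(\Phi,U)$ for the Brouwer degree at $\0$ of a continuous map $\Phi$ on a bounded open set $U$. Its standard properties are used freely, and on the space $\R^0$ the degree is $1$. The degree of an R$_0$-tensor is that of $\min\{\x,F(\x)\}$ on a neighbourhood of $\0$ \cite{G17}. Replacing $F(\x)$ by $F(\x^+)$ in such a map changes neither zeros nor degree, since all zeros are nonnegative along the obvious homotopy.

Let $s(\x)=\e^\top\x$ and $\Delta=\{\x\ge\0:s(\x)=1\}$. We need three classical facts.

\begin{Lemma}\label{le:classical}
\begin{itemize}
\item[(i)] {\rm(Hopf; \cite[Chapter 5]{H})} Let $U\subset\R^d$, $d\ge1$, be bounded, open and convex. If $\Phi:\overline U\to\R^d$ is continuous, has no zero on $\partial U$ and has degree $0$, then $\Phi|_{\partial U}$ has a continuous extension to $\overline U$ without zeros.
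\item[(ii)] {\rm(P\'olya; \cite[Section 2.24]{HLP})} If a form $g$ is positive on $\Delta$, then all coefficients of $s^Ng$ are positive for all large $N$.
\item[(iii)] {\rm(\L ojasiewicz; \cite[Corollary 2.6.7]{BCR})} If $f,g$ are continuous semialgebraic functions on $\Delta$ and $g^{-1}(0)\subseteq f^{-1}(0)$, then $|f|^N\le C|g|$ on $\Delta$ for some integer $N\ge1$ and some $C>0$.
\end{itemize}
\end{Lemma}

The definitions and lemmas below use only that $F:\R^n_+\to\R^n$ is continuous and positively homogeneous of degree $k>0$; for a tensor, $k=m-1$. Put $S=\SOL(\0)$. For $\x\ge\0$ let
$$r_i(\x)=\begin{cases}|F_i(\x)|,&x_i>0,\\ \max\{-F_i(\x),0\},&x_i=0,\end{cases}\qquad
\rho(\x)=\max_{i}r_i(\x),\qquad \rho_\beta(\x)=\max_{i\notin\beta}r_i(\x),$$
with $\rho_{I_n}=0$. The {\bf residual} $\rho(\x)$ is the least value of $\|\q\|$ for which $\x\in\SOL(\q)$. It is lower semicontinuous, its zero set is $S$, and $\|\min\{\x,F(\x)\}\|\le\rho(\x)$. Adding a map $E$ to $F$ changes $\rho(\x)$ by at most $\|E(\x)\|$.

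\begin{Definition}\label{d:facial}
A sequence $\x^l\ge\0$ is a {\bf null sequence} if $\x^l\to\z\ne\0$ and $\rho(\x^l)\to0$. Its limit then lies in $S$. We call $\A$
\begin{itemize}
\item[(i)] a {\bf facial R$_0$-tensor} if every null sequence satisfies
$$F_i(\x^l)=o(\rho(\x^l))\quad\mbox{for all }i\in\supp\z;$$
\item[(ii)] a {\bf one-sided} facial R$_0$-tensor if, in addition, every null sequence satisfies $\max_{i\in\supp\z}F_i(\x^l)\ge0$ for all large $l$.
\end{itemize}
\end{Definition}

Here $a_l=o(b_l)$ means that for each $\eta>0$ we have $|a_l|\le\eta b_l$ eventually. An R$_0$-tensor has no null sequences, so it is a one-sided facial R$_0$-tensor.

Recall from \cite{SQ} that $\A$ is {\bf semi-positive} if $\max_{i\in\supp\x}F_i(\x)\ge0$ for every nonzero $\x\ge\0$. This implies $\SOL(\e)=\{\0\}$. The next three examples are one-sided facial R$_0$-tensors that are not R$_0$-tensors.

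\begin{Example}\label{e:HSW}
The semi-positive tensors in Examples 3.1 and 3.2 of \cite{HSW} have
$$F(\x)=(x_1x_2^2,\ x_2^3-x_1^2x_2)^\top\quad\mbox{and}\quad F(\x)=(x_2^2,\ x_2^2-x_1x_2)^\top.$$
In both cases $S$ is the ray $x_2=0$. Near a nonzero point of this ray, $0\le F_1\le Cx_2^2$ and $F_2\le-cx_2$ for some $C,c>0$. Hence $\rho\ge cx_2$ there, and both conditions hold.
\end{Example}

\begin{Example}\label{e:boundary}
Let $n\ge2$, $g=x_1\cdots x_n$ and $g_i=\prod_{j\ne i}x_j$. Define a tensor of order $3n-1$ by
$$F_i(\x)=g\,g_i\Big(\sum_{j}g_j-\big(n-\tfrac12\big)g_i\Big).$$
Every monomial contains all the variables. So $F=\0$ on $\partial\R^n_+$, and all proper principal sub-tensors may be taken to be zero. For $\x>\0$ put $u_j=1/x_j$. Then $F_i=g^3u_i(\sum_ju_j-(n-\frac12)u_i)$. The last factors add up to $\frac12\sum_ju_j>0$, so some $F_i$ is positive. Thus the tensor is semi-positive and $S=\partial\R^n_+$.

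Let $\x>\0$ tend to a nonzero $\z\in S$, and let $u_j$ be the largest of $u_1,\dots,u_n$. Then $u_j\to\infty$, eventually $j\notin\supp\z$, and $\sum_iu_i\le(n-1)u_j+O(1)$. Hence, near $\z$,
$$F_j(\x)\le-\tfrac13g^3u_j^2,\qquad 0<F_i(\x)\le Cg^3u_j\quad(i\in\supp\z).$$
Both conditions follow.
\end{Example}

\begin{Example}\label{e:GH}
Let $m\ge3$ and $n\ge2$. Let $G$ and $H$ be the maps of arbitrary R$_0$-tensors $\mathcal G\in T_{m-1,n-1}$ and $\mathcal H\in T_{m,n-1}$. For $\x=(x_1,\y)$ put
$$F(\x)=\Big(\sum_jy_j^{m-1},\ \ x_1G(\y)+H(\y)\Big).$$
Then $S$ is the ray $\y=\0$. Since $\mathcal G$ is an R$_0$-tensor, $\rho(\x)\ge c\|\y\|^{m-2}$ near any nonzero point of $S$, whereas $0\le F_1(\x)\le n\|\y\|^{m-1}$.
\end{Example}

For the rest of this section $\A$ is a facial R$_0$-tensor. The symbol $\eps_l$ always denotes a positive sequence tending to $0$. For $\z\in C_\beta$, $\gamma=I_n\setminus\beta$ and $\p\in\R^\gamma$, define
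$$\Phi_{\z,\p}:\R^\gamma\to\R^\gamma,\qquad \Phi_{\z,\p}(\y)=\min\{\y,\ F_\gamma(\z+\y^+)+\p\}.$$
Its zeros solve the complementarity problem in the directions transversal to $C_\beta$. They satisfy $\y\ge\0$ and $\rho_\beta(\z+\y)\le\|\p\|$.

\begin{Lemma}\label{le:local}
Let $\z\in S\cap C_\beta$. There are $r,\delta>0$, with $r<z_i$ for $i\in\beta$, such that $V=\{\x\ge\0:\|\x-\z\|\le r\}$ has the following properties.
\begin{itemize}
\item[(i)] If $\x\in V$ and $\rho_\beta(\x)<\delta$, then $\rho(\x)=\rho_\beta(\x)$.
\item[(ii)] If $\x^l\in V$, $\x^l\to\x$ and $\rho_\beta(\x^l)=O(\eps_l)$, then $\x\in S$ and $F_i(\x^l)=o(\eps_l)$ for all $i\in\supp\x$.
\item[(iii)] If $\z^l\in C_\beta$, $\Phi_{\z^l,\eps_l\p^l}(\y^l)=\0$, $\z^l+\y^l\in V$ and $(\z^l,\y^l,\p^l)\to(\z',\y,\p)$, then $\z'+\y\in S$ and $y_jp_j=0$ for all $j\in\gamma$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) If $\beta=\emptyset$, any $r$ and $\delta$ will do. Otherwise Definition \ref{d:facial}(i) gives $\delta>0$ such that $|F_i(\x)|\le\rho(\x)/2$ for $i\in\beta$ whenever $\|\x-\z\|<\delta$ and $\rho(\x)<\delta$. Since $F_i(\z)=0$ for $i\in\beta$, we can choose $r<\delta$ so small that $|F_i|<\delta$ on $V$ for these $i$. If $\x\in V$ and $\rho_\beta(\x)<\delta$, then $\rho(\x)<\delta$. Hence $\rho(\x)\le\max\{\rho_\beta(\x),\rho(\x)/2\}$, which gives (i).

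(ii) By (i), $\rho(\x^l)=O(\eps_l)$, so $\x\in S$. If $\x\ne\0$, apply Definition \ref{d:facial}(i) to the null sequence $\x^l$.

(iii) Apply (ii) to $\x^l=\z^l+\y^l$. If $y_j>0$, then $\eps_lp^l_j=-F_j(\x^l)=o(\eps_l)$, so $p_j=0$.
\end{proof}

We call such an $r$ {\bf admissible} for $\z$; smaller positive numbers are then admissible too. Let $\alpha\subseteq\gamma$, let $\p\in\R^\gamma$ have no zero entries and satisfy $\nega\p=\alpha$, and let $U\subseteq[-r,r]^\gamma$ be an open neighbourhood of $\0$. By (iii), the zeros of $\Phi_{\z,\eps\p}$ in $[-r,r]^\gamma$ tend to $\0$ as $\eps\downarrow0$, uniformly for $\p$ in a compact subset of its open orthant. By excision and homotopy, the integer
$$d(\z,\alpha)=\deg(\Phi_{\z,\eps\p},U)\qquad(\eps>0\mbox{ sufficiently small})$$
does not depend on $U$, $\p$ or $\eps$. For $\z\in C_\beta\setminus S$ we set $d(\z,\alpha)=0$.

\begin{Lemma}\label{le:constant}
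The number $d(\z,\alpha)$ has the same value $d_\beta(\alpha)$ for all $\z\in C_\beta$. In particular, $d_\beta(\alpha)=0$ unless $C_\beta\subseteq S$.
\end{Lemma}

\begin{proof}
As $C_\beta$ is connected, it suffices to prove local constancy. This is clear outside the closed set $S$. Let $\z\in S\cap C_\beta$, let $r$ be admissible, and let $\z'\in C_\beta$ with $\|\z'-\z\|\le r$. Fix a small $U$. By Lemma \ref{le:local}(iii), for small $\eps$ no zero meets $\partial U$ while the base point moves along the segment from $\z$ to $\z'$. Hence $\deg(\Phi_{\z',\eps\p},U)=d(\z,\alpha)$. If $\z'\in S$, the left side is $d(\z',\alpha)$ by definition. If $\z'\notin S$, Lemma \ref{le:local}(iii) shows that $\Phi_{\z',\eps\p}$ has no zero in $U$ for small $\eps$, so the left side is $0=d(\z',\alpha)$.
\end{proof}

\begin{Definition}
The {\bf index} of the face $C_\beta$ is $\nu(\beta)=d_\beta(\emptyset)$. For $\alpha\subseteq I_n$ we put
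$$D(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\beta|}\nu(\beta).$$
\end{Definition}

\section{Tensor Complementarity Problem and Facial R$_0$-Tensors}

We begin by describing facial R$_0$-tensors through the complementarity problem itself: solutions can escape to infinity only in directions complementary to $\q$.

\begin{Proposition}\label{pr:escape}
$\A$ is a facial R$_0$-tensor if and only if $q_iz_i=0$ for all $i$ whenever
$$\x^l\in\SOL(\q^l),\qquad \q^l\to\q,\qquad \|\x^l\|\to\infty,\qquad \x^l/\|\x^l\|\to\z.$$
\end{Proposition}

\begin{proof}
For such sequences put $\eps_l=\|\x^l\|^{-k}$. Then $\z^l=\x^l/\|\x^l\|$ lies in $\SOL(\eps_l\q^l)$, so it is a null sequence with residual $O(\eps_l)$. If $\A$ is a facial R$_0$-tensor and $z_i>0$, then $\eps_lq_i^l=-F_i(\z^l)=o(\eps_l)$. Hence $q_i=0$.

Conversely, suppose a null sequence $\z^l\to\z$ has $|F_i(\z^l)|>\eta\rho_l$, where $\rho_l=\rho(\z^l)$, $\eta>0$ and $z_i>0$. Then $\rho_l>0$ for large $l$. The unbounded vectors $\rho_l^{-1/k}\z^l$ lie in $\SOL(\q^l)$ for some $\q^l$ with $\|\q^l\|=1$ and $|q_i^l|>\eta$. A subsequence violates the stated condition.
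\end{proof}

The next proposition gives two large sources of facial R$_0$-tensors. A tensor has a {\bf symmetric pattern} if the set of tuples $(i_1,\dots,i_m)$ with $a_{i_1\cdots i_m}\ne0$ is invariant under permutations of the $m$ positions. For $1\le\kappa\le m$, let $T^\kappa_{m,n}$ be the space of tensors with $a_{i_1\cdots i_m}=0$ whenever some index occurs more than $\kappa$ times. For $\kappa=m-1$ these are the tensors with zero diagonal. For $\kappa\le m-2$ the space contains no R$_0$-tensor, because $F$ vanishes on the coordinate axes.

\begin{Proposition}\label{pr:classes}
\begin{itemize}
\item[(i)] Every nonnegative tensor with a symmetric pattern is a one-sided facial R$_0$-tensor.
\item[(ii)] Almost every tensor in $T^\kappa_{m,n}$ is a facial R$_0$-tensor.
\end{itemize}
\end{Proposition}

\begin{proof}
In both parts $\x$ runs through a null sequence with limit $\z$, and $i\in\supp\z$.

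(i) Since $F_i(\z)=0$, every term $a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$ with a positive coefficient contains a variable $x_j$ with $z_j=0$. Exchanging $i$ with this occurrence of $j$ gives a term of $F_j$ with a positive coefficient. So the original term is at most $Cx_jF_j(\x)/x_i\le Cx_j\rho(\x)/x_i=o(\rho(\x))$. One-sidedness is clear.

(ii) Put $t=\lceil m/\kappa\rceil$. If $t>n$ the space is zero and the claim is trivial, so let $t\le n$. Write $x_jF_j(\x)=\sum_bc_{j,b}\x^b$, where $b\in\{0,\dots,\kappa\}^n$ has sum $m$ and $b_j\ge1$. The $c_{j,b}$ are independent linear functions on $T^\kappa_{m,n}$. For disjoint $L,J\subseteq I_n$ with $\kappa|L|<m\le\kappa(|L|+|J|)$ and for $j\in J$, let
$$P_j(\y)=\sum c_{j,b}\,\y^{b_J},\qquad\y\in\R^J,$$
where the sum is over those $b$ that equal $\kappa$ on $L$ and vanish outside $L\cup J$. Each sum is nonempty. For fixed $\y>\0$, the equations $P_j(\y)=0$, $j\in J$, are $|J|$ independent linear conditions on the tensor. Up to scaling, $\y$ has only $|J|-1$ parameters. So for almost every tensor, none of these finitely many systems has a solution $\y>\0$. Fix such a tensor.

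It suffices to verify Definition \ref{d:facial}(i) along some subsequence of every null sequence. After passing to a subsequence and renumbering, $x_1\ge\dots\ge x_n$. If $x_t=0$, all monomials $\x^b$ vanish and $F_i(\x)=0$. Otherwise we may assume that $x_t>0$ and that each ratio $x_j/x_t$ has a limit $y_j\in[0,\infty]$. Let $L=\{j:y_j=\infty\}$ and $J=\{j:0<y_j<\infty\}$. Then $|L|<t\le|L|+|J|$. Put
$$M=x_t^{m-\kappa|L|}\prod_{j\in L}x_j^\kappa .$$
The ratio $\x^b/M$ tends to $\y_J^{b_J}$ if $b$ equals $\kappa$ on $L$ and vanishes outside $L\cup J$, and it tends to $0$ otherwise. Hence $x_jF_j(\x)/M\to P_j(\y_J)\ne0$ for some $j\in J$. It follows that $\rho(\x)\ge cM/x_t\ge cx_t^{m-1}$ for some $c>0$, so $x_t\to0$. Finally, $x_iF_i(\x)=O(M)=O(x_t\rho(\x))=o(\rho(\x))$.
\end{proof}

The key step is the following recursion. It says that changing the sign of one entry of the right-hand side changes the transversal degree by that of the next larger face.

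\begin{Lemma}\label{le:recursion}
Let $\A$ be a facial R$_0$-tensor, let $\alpha,\beta\subseteq I_n$ be disjoint, and let $j\notin\alpha\cup\beta$. Then
\begin{equation}\label{eq:recursion}
d_\beta(\alpha\cup\{j\})=d_\beta(\alpha)-d_{\beta\cup\{j\}}(\alpha).
\end{equation}
Consequently, for all disjoint $\alpha$ and $\beta$,
\begin{equation}\label{eq:sum}
d_\beta(\alpha)=\sum_{\sigma\subseteq\alpha}(-1)^{|\sigma|}\nu(\beta\cup\sigma).
\end{equation}
\end{Lemma}

\begin{proof}
If $C_\beta\not\subseteq S$, then $C_{\beta\cup\{j\}}\not\subseteq S$ because $S$ is closed, and all three terms of (\ref{eq:recursion}) vanish. So let $\z\in C_\beta\subseteq S$ and let $r$ be admissible for $\z$. Let $\z'\in C_{\beta\cup\{j\}}$ be obtained from $\z$ by setting the $j$th entry equal to $r$. Choose $0<r'\le r$, admissible for $\z'$ if $\z'\in S$. Put
$$\gamma'=I_n\setminus(\beta\cup\{j\}),\qquad U'=(-r',r')^{\gamma'},\qquad U=(-r,r)\times U',$$
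and write $\y=(y_j,\y')$. Fix $\p'\in\R^{\gamma'}$ without zero entries such that $\nega\p'=\alpha$. For $t\in[-1,1]$ write
$$\Phi^t=\Phi_{\z,\eps(t,\p')}=(\varphi_t,G),$$
where $\varphi_t$ is the $j$th component. The map $G$ does not depend on $t$, and $G(r,\cdot)=\Phi_{\z',\eps\p'}$. For small $\eps$,
$$\deg(\Phi^1,U)=d_\beta(\alpha),\qquad\deg(\Phi^{-1},U)=d_\beta(\alpha\cup\{j\}).$$
No $\Phi^t$ has a zero with $y_j=-r$. By Lemma \ref{le:local}(iii), for small $\eps$ no $\Phi^t$ has a zero in $\overline U$ with $\y'\in\partial U'$.

If $\z'\notin S$, the same lemma excludes zeros with $y_j=r$. The two degrees are then equal and $d_{\beta\cup\{j\}}(\alpha)=0$, so (\ref{eq:recursion}) holds.

Let $\z'\in S$. For small $\eps$ we have $\deg(G(r,\cdot),U')=d_{\beta\cup\{j\}}(\alpha)$. Also, Lemma \ref{le:local}(ii) at $\z'$ gives $|F_j(\z'+\y')|<\eps$ at every zero $\y'\in\overline{U'}$ of $G(r,\cdot)$. At these zeros, therefore,
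\begin{equation}\label{eq:signs}
\varphi_{-1}(r,\y')<0<\varphi_1(r,\y').
\end{equation}
On the closure of the taller box $\widehat U=(-r,r+2)\times U'$ define
$$H_\tau(a,\y')=\Phi^{\max\{\tau,\,a-r-1\}}(\min\{a,r\},\y'),\qquad-1\le\tau\le1.$$
By the above and (\ref{eq:signs}), this homotopy has no zero on $\partial\widehat U$. The map $H_1$ equals $\Phi^1$ on $U$ and has no zero with $a\ge r$, so its degree is $d_\beta(\alpha)$.

The map $H_{-1}$ equals $\Phi^{-1}$ on $U$ and has no zero with $a=r$. On $(r,r+2)\times U'$ it equals $(\varphi_{a-r-1}(r,\y'),G(r,\y'))$. By (\ref{eq:signs}), the linear homotopy from this map to $(a-r-1,G(r,\y'))$ has no zero on the boundary of that box. The product map has degree $d_{\beta\cup\{j\}}(\alpha)$. Hence
$$d_\beta(\alpha)=\deg(H_{-1},\widehat U)=d_\beta(\alpha\cup\{j\})+d_{\beta\cup\{j\}}(\alpha).$$
This is (\ref{eq:recursion}), and (\ref{eq:sum}) follows by induction on $|\alpha|$.
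\end{proof}

We can now prove the main result.

\begin{Theorem}\label{th:main}
Let $\A\in T_{m,n}$ be a facial R$_0$-tensor and let $\q\in\R^n$.
\begin{itemize}
\item[(i)] If $\q$ has no zero entries, then $\SOL(\q)$ is compact, and the degree of $\min\{\x,F(\x^+)+\q\}$ on any bounded open set containing $\SOL(\q)$ equals $D(\nega\q)$. In particular, {\rm TCP}$(\q,\A)$ is solvable if $D(\nega\q)\ne0$.
\item[(ii)] If $\A$ is one-sided and $D(\nega\q)\ne0$, then {\rm TCP}$(\q,\A)$ is solvable, whether or not $\q$ has zero entries.
\item[(iii)] If $\A$ is one-sided and $D(\alpha)\ne0$ for every nonempty $\alpha\subseteq I_n$, then $\A$ is a Q-tensor.
\end{itemize}
The same holds for continuous positively homogeneous maps satisfying Definition \ref{d:facial}.
\end{Theorem}

\begin{proof}
(i) The set $\SOL(\q)$ is closed, and it is bounded by Proposition \ref{pr:escape}. Since $\SOL(\eps\q)=\eps^{1/k}\SOL(\q)$, one open cube $U$ centred at $\0$ contains all these sets for $0<\eps\le1$. Every radius is admissible for $\z=\0$. Hence, for small $\eps$, (\ref{eq:sum}) gives
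$$\deg(\Phi_{\0,\q},U)=\deg(\Phi_{\0,\eps\q},U)=d_\emptyset(\nega\q)=D(\nega\q).$$

(ii) Let $\q^l$ be obtained from $\q$ by replacing each zero entry by $1/l$. By (i) there is $\x^l\in\SOL(\q^l)$. Suppose this sequence is unbounded. Along a subsequence, $\z^l=\x^l/\|\x^l\|$ is a null sequence with some limit $\z$. By Proposition \ref{pr:escape}, $q_i=0$ for all $i\in\supp\z$. For these $i$ and large $l$,
$$F_i(\z^l)=-\|\x^l\|^{-k}/l<0,$$
contrary to one-sidedness. So the sequence is bounded, and any limit point lies in $\SOL(\q)$.

(iii) If $\q\ge\0$, then $\0$ is a solution. Otherwise apply (ii).

This proof and those of Proposition \ref{pr:escape} and Lemma \ref{le:recursion} do not use that $F$ is polynomial, which gives the last assertion.
\end{proof}

For an R$_0$-tensor, $\nu(\beta)=0$ for all $\beta\ne\emptyset$ and $\nu(\emptyset)$ is the degree of the tensor. In that case part (iii) is the theorem of \cite{GLQX}. The next corollary weakens the definition of an R-tensor directly.

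\begin{Corollary}\label{co:explicit}
Let $\A$ be a one-sided facial R$_0$-tensor. Suppose that every nonzero $\z\in S$ has a neighbourhood in $\R^n_+$ at each point $\x$ of which
\begin{equation}\label{eq:leak}
F_j(\x)\le0\quad\mbox{for some }j\notin\supp\z.
\end{equation}
If $\SOL(\p)=\{\0\}$ for some $\p>\0$, in particular if $\A$ is semi-positive, then $\A$ is a Q-tensor.
\end{Corollary}

\begin{proof}
Let $\beta\ne\emptyset$ and $\gamma=I_n\setminus\beta$. We claim that $d_\beta(\gamma)=0$. We may assume that there is $\z\in S\cap C_\beta$. A zero $\y$ of $\Phi_{\z,-\eps\e}$ satisfies $F_j(\z+\y)\ge\eps$ for all $j\in\gamma$. By (\ref{eq:leak}) there is no such zero in a fixed neighbourhood of $\0$, which proves the claim.

By (\ref{eq:sum}), $\sum_{\sigma\subseteq\gamma}(-1)^{|\sigma|}\nu(\beta\cup\sigma)=0$ for every nonempty $\beta$. Downward induction on $|\beta|$ gives $\nu(\beta)=0$ for all these $\beta$. The map $\Phi_{\0,\p}$ vanishes only at $\0$ and is the identity near $\0$, so $\nu(\emptyset)=1$ by Theorem \ref{th:main}(i). Thus $D(\alpha)=1$ for all $\alpha$.
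\end{proof}

\begin{Example}
Condition (\ref{eq:leak}) was verified in Examples \ref{e:HSW} and \ref{e:boundary}. So for every $n\ge2$ there is a semi-positive Q-tensor with $\SOL(\0)=\partial\R^n_+$ whose proper principal sub-tensors all vanish.

Some of the tensors covered by Corollary \ref{co:explicit} cannot be recognized by any sufficient condition that is stable under perturbation of the entries. Add $\eta x_1x_2$, with $\eta>0$, to $F_1$ in the second tensor of Example \ref{e:HSW}, and take $\q=(-1,2/\eta)^\top$. A solution would need $x_2>0$, hence $x_1x_2=x_2^2+2/\eta$. Then $x_1>0$ and $F_1(\x)>2$, which violates complementarity.
\end{Example}

\begin{Example}
In Example \ref{e:GH} we have $\nu(\{1\})=\deg\mathcal G$. Indeed, $H(\y)+\eps\e$ can be removed by a homotopy on a small cube, because the residual of $G$ is at least $c\|\y\|^{m-2}$. For $\q=\e$, the first component of the minimum map has the sign of $x_1$. So the map can be deformed, with unchanged zeros, to $(x_1,\min\{\y,H(\y^+)+\e\})$, and $\nu(\emptyset)=\deg\mathcal H$. All other indices vanish. The tensor is therefore a Q-tensor whenever $\deg\mathcal H\notin\{0,\deg\mathcal G\}$.
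\end{Example}

We have the following chain, in which the examples show that the second implication cannot be reversed:
$$\begin{array}{c}
\mbox{R-tensor}\ \Rightarrow\ \mbox{R$_0$-tensor of nonzero degree}\\[2pt]
\Rightarrow\ \mbox{one-sided facial R$_0$-tensor with $D(\alpha)\ne0$ for all $\alpha\ne\emptyset$}\ \Rightarrow\ \mbox{Q-tensor}.
\end{array}$$

We turn to sharpness. A {\bf complex} is a family $K$ of subsets of $I_n$ that contains $\emptyset$ and is closed under taking subsets. Let $f_K$ be the sum of the squares of all monomials of degree $n$ whose set of variables is not in $K$. The zero set of $f_K$ in $\R^n_+$ is $\bigcup_{\beta\in K}C_\beta$.

\begin{Theorem}\label{th:sharp}
Let $\A$ be a facial R$_0$-tensor for which $S$ is a union of faces. Let $\q$ have no zero entries, with $\nega\q\ne\emptyset$ and $D(\nega\q)=0$. Then there is a facial R$_0$-tensor $\B$, possibly of higher order, with the same set $S$ and the same indices, such that {\rm TCP}$(\q,\B)$ has no solution. If $\A$ is one-sided, so is $\B$.
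\end{Theorem}

\begin{proof}
Let $K=\{\beta:C_\beta\subseteq S\}$ and $f=f_K$. By Lemma \ref{le:classical}(iii), $f^N\le C\|\min\{\x,F(\x)\}\|\le C\rho$ on $\Delta$. Consider
$$X=\{(\x,\lambda):\ \x\in\Delta\setminus S,\ \lambda>0,\ \x\in\SOL(f(\x)^{N+1}\e+\lambda\q)\}.$$
Since $\q$ has a negative entry, $\lambda$ is bounded on $X$.

We claim that $f$ is bounded away from $0$ on $X$. Otherwise there is a sequence in $X$ with $\x\to\z\in S\cap\Delta$. For $i\in\supp\z$ we eventually have $\lambda q_i=-F_i(\x)-f^{N+1}$, so $\lambda\to0$. From $\rho\le f^{N+1}+\lambda\|\q\|$ and $f^{N+1}=o(\rho)$ we get $\rho=O(\lambda)$. Definition \ref{d:facial}(i) now gives $\lambda q_i=o(\lambda)$, a contradiction.

Choose $c>0$ with $cf(\x)^{N+2}>\lambda$ on $X$. Let $E$ be the positively homogeneous map of degree $k$ given on $\Delta$ by
$$E=f^{N+1}\e+cf^{N+2}\q.$$
For a large integer $a$, the map $s^a(F+E)$ is a homogeneous polynomial map. Let $\B$ be a tensor representing it.

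Suppose $\x\in\Delta$ solves TCP$(t\q,\B)$ with $t\ge0$. If $\x\notin S$, then $(\x,t+cf(\x)^{N+2})\in X$, contrary to the choice of $c$. So $\x\in S$ and $E(\x)=\0$. Then $tq_i=0$ on $\supp\x$, so $t=0$. By homogeneity, and since $\q\not\ge\0$, TCP$(\q,\B)$ has no solution. Also, TCP$(\0,\B)$ has solution set $S$, because $E$ vanishes on $S$.

Along any sequence tending to a nonzero point of $S$, we have $\|E\|=o(\rho)$ and eventually $E\ge\0$. Hence $\B$ is a facial R$_0$-tensor, and it is one-sided if $\A$ is.

It remains to compare the indices. Both vanish for $\beta\notin K$. Let $\emptyset\ne\beta\in K$ and $\z\in C_\beta$. Take $r$ admissible for both tensors and so small that $\|E\|\le\min\{\delta,\rho\}/2$ on $V$. For $\tau\in[0,1]$ consider the map
$$\y\mapsto\min\{\y,\ F_\gamma(\x)+\tau E_\gamma(\x)+\eps s(\x)^{-\tau a}\e\},\qquad\x=\z+\y^+.$$
At a zero in $[-r,r]^\gamma$ we have $\rho_\beta(\x)\le\|E(\x)\|+O(\eps)$, so $\rho(\x)=O(\eps)$ by Lemma \ref{le:local}(i). Along a convergent sequence of such zeros with $\eps\to0$, the limit of $\x$ lies in $S$. Hence $E(\x)=o(\eps)$, and $F_j(\x)=o(\eps)$ for $j$ in the support of the limit. Complementarity then forces $\y\to\0$. So for small $\eps$ the degree on $(-r,r)^\gamma$ does not depend on $\tau$. At $\tau=0$ it is $\nu_\A(\beta)$. At $\tau=1$ it is $\nu_\B(\beta)$, since multiplying the second argument of the minimum by $s^a>0$ preserves the degree.

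Finally, $D_\B(\nega\q)=0=D_\A(\nega\q)$ by Theorem \ref{th:main}(i). All terms with $\beta\ne\emptyset$ agree, so $\nu_\B(\emptyset)=\nu_\A(\emptyset)$.
\end{proof}

For nonnegative tensors the indices can be read off from the zero entries. Let $K(\A)$ be the complex of all $\beta$ such that $a_{i_1\cdots i_m}=0$ for all $i_1,\dots,i_m\in\beta$. For a complex $K$ put
$$\chi_K(\alpha)=\sum_{\beta\in K,\ \beta\subseteq\alpha}(-1)^{|\beta|}.$$
This is one minus the Euler characteristic of the restriction of $K$ to $\alpha$. A nonnegative tensor has positive diagonal exactly when $K(\A)=\{\emptyset\}$. It is then an R$_0$-tensor with $\chi_{K(\A)}\equiv1$, which is the case treated in \cite{SQ}.

\begin{Theorem}\label{th:nonneg}
Let $K$ be a complex on $I_n$ and let $\q\in\R^n$. The following are equivalent, where tensors of all orders are admitted:
\begin{itemize}
\item[(i)] $\chi_K(\nega\q)\ne0$;
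\item[(ii)] {\rm TCP}$(\q,\A)$ is solvable for every nonnegative facial R$_0$-tensor $\A$ with $K(\A)=K$;
\item[(iii)] {\rm TCP}$(\q,\A)$ is solvable for every nonnegative tensor $\A$ with a symmetric pattern and $K(\A)=K$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The tensor is one-sided and $S=\bigcup_{\beta\in K}C_\beta$. For $\z\in S$, the inequality $F\ge\0$ shows that $\Phi_{\z,\eps\e}$ vanishes only at $\0$ and is the identity near $\0$. So $\nu(\beta)=1$ for $\beta\in K$ and $\nu(\beta)=0$ otherwise. Thus
\begin{equation}\label{eq:euler}
D(\alpha)=\chi_K(\alpha),
\end{equation}
and Theorem \ref{th:main}(ii) applies. The same proof gives (\ref{eq:euler}) for any nonnegative continuous homogeneous map that satisfies Definition \ref{d:facial} and has this set $S$.

(ii)$\Rightarrow$(iii) follows from Proposition \ref{pr:classes}(i).

(iii)$\Rightarrow$(i). Let $\alpha=\nega\q$ and suppose $\chi_K(\alpha)=0$, so that $\alpha\ne\emptyset$. We construct a counterexample to (iii) in four steps.

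{\it Step 1: reduction to a simplex.} Put $f=f_K$ and $F=\nabla(sf)=s\nabla f+f\e$. On $\R^n_+$ we have $F=\0$ where $f=0$, and $F>\0$ where $f>0$. Let $g_1,\dots,g_n$ be forms of a common degree $N$ with all coefficients positive. Then $g_iF_i$ has the same monomials as $\partial_i(s^{N+1}f)$. Distribute each coefficient evenly over the orderings of its variables. This gives a nonnegative tensor $\B$ with rows $g_iF_i$, whose entry $b_{i_1\cdots i_m}$ is positive exactly when $x_{i_1}\cdots x_{i_m}$ occurs in $s^{N+1}f$. So $\B$ has a symmetric pattern and $K(\B)=K$.

A solution $\x$ of TCP$(\q,\B)$ must have $f(\x)>0$. Then $F(\x)>\0$, and so $\supp\x\subseteq\alpha$. If $\alpha\in K$, this is impossible and we are done. So let $\alpha\notin K$; then $|\alpha|\ge2$, since $\chi_K(\alpha)=0$.

From now on $F$ and $\Delta$ are restricted to the coordinates in $\alpha$. The restricted $F$ satisfies Definition \ref{d:facial} by Proposition \ref{pr:classes}(i). The set $W=\{\x\in\Delta:f(\x)>0\}$ is open in $\Delta$ and contains its relative interior. Call $\x\in W$ an {\it equilibrium} of $v:W\to\R^\alpha$ if $v_i(\x)=\min_jv_j(\x)$ for all $i\in\supp\x$. Equivalently, $v(\x)^\top(\x'-\x)\ge0$ for all $\x'\in\Delta$.

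Put $u_i=\log F_i$ on $W$. A solution of TCP$(\q,\B)$, scaled to lie in $\Delta$, is an equilibrium of $u+h$ with $h_i=\log(g_i/|q_i|)$.

We claim that it suffices to find a continuous $h:\Delta\to\R^\alpha$ for which $u+h$ has no equilibrium. If $\|h\|\le C$ on $\Delta$, an equilibrium $\x$ of $u+h$ satisfies
$$F_i(\x)\ge\exp(-2C)\rho(\x)>0\qquad(i\in\supp\x).$$
A sequence of such points tending to a point of $\Delta\setminus W$ would be a null sequence violating Definition \ref{d:facial}(i). So they lie in a compact subset of $W$ that depends only on $C$. It follows that the absence of equilibria persists under small uniform perturbations of $h$. Now approximate $|q_i|\exp h_i$ uniformly on $\Delta$ by positive polynomials, homogenize them by $s$ to a common degree, and apply Lemma \ref{le:classical}(ii). Extend the resulting forms, of degree $N$ say, to $n$ variables by giving each new monomial the coefficient $1$. For $i\notin\alpha$ take $g_i=s^N$. This proves the claim.

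{\it Step 2: moving the equilibria to the interior.} The equilibria of $u$ form a compact set $Y\subseteq W$. Choose continuous functions $\psi_1,\psi_2:\Delta\to[0,1]$ with compact supports in $W$, such that $\psi_2=1$ on $Y$ and $\psi_1=1$ on the support of $\psi_2$. For $\x\in W$ let $P(\x)$ be the Euclidean projection of $\x-u(\x)$ onto $\Delta$. Then
$$u(\x)^\top(P(\x)-\x)\le-\|P(\x)-\x\|_2^2,$$
and $P(\x)=\x$ only for $\x\in Y$. With ${\bf b}$ the barycentre of $\Delta$, define
$$T=(1-\psi_2)P+\psi_2{\bf b},\qquad v(\x)=(1-\psi_1(\x))u(\x)+\psi_1(\x)(\x-T(\x)).$$
The difference $h^0=v-u$ has compact support in $W$, so it extends continuously to $\Delta$. At every point, either $T=P$ or $\psi_1=1$. In both cases
$$v(\x)^\top(T(\x)-\x)\le-\|T(\x)-\x\|_2^2.$$
So an equilibrium of $v$ satisfies $T(\x)=\x$. This is impossible if $\psi_2(\x)=0$, because then $T(\x)=P(\x)$ and $\x\notin Y$. Hence $\psi_2(\x)>0$ and $\x=T(\x)>\0$.

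The equilibria of $v$ thus form a compact subset of the relative interior of $\Delta$. Choose a smaller relatively open concentric simplex $\Omega$ that contains them and whose closure lies in the relative interior of $\Delta$. They are then exactly the zeros of $\pi v$ in $\overline\Omega$, where $\pi$ is the orthogonal projection onto $\e^\perp$.

{\it Step 3: the degree of $\pi v$ is zero.} Define $\widetilde F_i(\x)=\exp(h^0_i(\x/s(\x)))F_i(\x)$, with $\widetilde F(\0)=\0$. This map is continuous, nonnegative and homogeneous of degree $k=2n$. Its rows differ from those of $F$ by factors bounded above and away from zero. So it satisfies Definition \ref{d:facial} with the same set $S$. By Theorem \ref{th:main}(i) and (\ref{eq:euler}), the map $\min\{\x,\widetilde F(\x^+)-\e\}$ has degree $\chi_K(\alpha)=0$ on any bounded open set containing its zeros.

For large $R$, one such set is $\{\exp(\tau)\xi:\xi\in\Omega,\ |\tau|<R\}$. On its closure, each component of the minimum map has the same sign as the corresponding component of
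$$\log\widetilde F(\exp(\tau)\xi)=v(\xi)+k\tau\e.$$
So the latter map has degree zero on $\Omega\times(-R,R)$. For large $R$, the linear homotopy from it to the product map $\pi v(\xi)+k\tau\e$ has no zero on the boundary. Hence $\deg(\pi v,\Omega)=0$.

{\it Step 4: removing the equilibria.} By Lemma \ref{le:classical}(i), there is a continuous $w:\overline\Omega\to\e^\perp\setminus\{\0\}$ that equals $\pi v$ on $\partial\Omega$. Put $h=h^0+w-\pi v$ on $\overline\Omega$ and $h=h^0$ elsewhere. Then $h$ is continuous. Outside $\Omega$, the map $u+h=v$ has no equilibrium. Inside $\Omega$, we have $\pi(u+h)=w\ne\0$. So $u+h$ has no equilibrium, and Step 1 completes the proof.
\end{proof}

The implication (i)$\Rightarrow$(iii) has a simple form for matrices.

\begin{Corollary}
Let $\Gamma$ be a simple graph on $I_n$. Let $A$ be a matrix with $a_{ij}>0$ if $i$ and $j$ are adjacent and $a_{ij}=0$ otherwise. The linear complementarity problem $(\q,A)$ is solvable whenever $\nega\q$ contains different numbers of independent sets of even size and of odd size, the empty set included.
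\end{Corollary}

\begin{proof}
The matrix has a symmetric pattern, and $K(A)$ consists of the independent sets of $\Gamma$.
\end{proof}

\begin{Example}
Nash's theorem \cite{N} is also a case of Theorem \ref{th:nonneg}. Complementarity formulations of games are well known; see \cite{CPS,HQ}. Partition $I_n$ into the strategy sets of $m\ge2$ players, who minimize positive costs. If $i_1,\dots,i_m$ belong to distinct players, let $(m-1)!\,a_{i_1\cdots i_m}$ be the cost of that profile to the owner of $i_1$. Let all other entries be $0$. The pattern is symmetric, and $K=K(\A)$ consists of the sets that miss some player. The sum of $(-1)^{|\beta|}$ over all $\beta$ is $0$, and over the sets meeting every player it is $(-1)^m$. So $\chi_K(I_n)=-(-1)^m\ne0$, and TCP$(-\e,\A)$ has a solution. Each player's block of this solution is nonzero, and normalizing the blocks gives an equilibrium.
\end{Example}

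Two points are left open.

\begin{Question}
\begin{itemize}
\item Does Theorem \ref{th:main}(iii) remain true without one-sidedness?
\item The counterexamples in Theorems \ref{th:sharp} and \ref{th:nonneg} may have large order. What is the exact criterion in a fixed order? In particular, for which graphs is $(-\e,A)$ solvable for every nonnegative matrix $A$ with the pattern of the graph?
\end{itemize}
\end{Question}

\end{document}
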